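# Hybrid Learning in Stochastic Potential Games: Global Convergence and a Classification of Constant Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid learning of Zhu, Tembine and Başar, each player randomizes among five payoff-based schemes. For a mixture of two of them, those authors establish local convergence in two-player potential games at small temperatures. We treat finite $N$-player potential games, with payoffs learned on a faster time scale than strategies.

For any set of the five schemes we give explicit mixing weights, depending only on the player's own strategy, under which play converges almost surely to the set of rest points. This holds from every initial condition and at every temperature. The rest points are approximate equilibria when all players explore. For the mixture studied by Zhu, Tembine and Başar, our weights differ from any prescribed constants by at most a multiple of the temperature, and suitable power-law learning rates give convergence to a single point.

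We also determine when constant weights suffice. They do for exactly 14 of the 31 sets of schemes. For each of the other 17, every choice of positive weights and temperature produces an attracting cycle in some $3\times3$ common-payoff game. In a fixed regular potential game, constant mixtures of the first four schemes that include Boltzmann-Gibbs learning still converge globally at small, proportional temperatures.

## 1 Introduction

Agents in communication and security networks often observe nothing beyond their own noisy payoffs, and they are active only part of the time. Zhu, Tembine and Başar [17] proposed for this setting a family of combined payoff and strategy reinforcement learning (CODIPAS-RL) schemes $\mathcal L_1,\dots,\mathcal L_5$, among which a player may switch at random. Their Theorem 14.1 approximates such hybrid learning by a differential equation. Their Theorem 14.4 states that, in a two-player potential game, the hybrid of $\mathcal L_1$ and $\mathcal L_2$ converges locally to a perturbed equilibrium if the temperatures are small enough.

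The obstacle to a global theorem is that the two schemes have different Lyapunov functions. One increases the potential, and the other increases the potential plus an entropy term. In this paper we identify exactly when a constant mixture has a Lyapunov function in every potential game, and we show how to adjust the weights when it does not.

### 1.1 Related Work

In potential games, the potential increases along every dynamics that is positively correlated with payoffs [12]. Hofbauer and Sandholm [8] treat perturbed best responses by subtracting a convex penalty from the potential, and our Lyapunov functions have this form. Two-time-scale payoff-based algorithms are analyzed by Leslie and Collins [10].

Positive correlation is preserved under mixing. This is the basis of the results on hybrid rules of Sandholm [13], Martins, Certório and Hankins [11], and Jeng and Martins [9]. The schemes $\mathcal L_2$ and $\mathcal L_5$ lack that property. The arguments of these earlier works handle the dynamics obtained by mixing $\mathcal L_1,\mathcal L_3,\mathcal L_4$ with one another, or $\mathcal L_2$ with $\mathcal L_5$. We know of no global result for general potential games that covers mixtures across the two groups.

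The closest precedent for our classification is in population genetics. Akin [1] obtained Hopf bifurcations by adding selection to a field that is not a gradient. Hofbauer [7] found a Lyapunov function for special mutation rates and stable cycles for others. We borrow the idea of cancelling the symmetric part of a Jacobian by the choice of payoffs. In our setting the added term itself depends on the payoffs, so a different integrability condition is needed.

Regular potential games are generic [14], and smooth fictitious play in regular games with two actions per player is studied in [15]. The use of the Łojasiewicz inequality for learning processes appears in [2].

### 1.2 Contribution

We prove the following for finite potential games with fast payoff learning.

- **(R1)** With explicit *balanced* weights, any hybrid of the five schemes converges globally and almost surely to its set of rest points, for any number of players and any temperatures (Theorem 1). For $\mathcal L_1$ and $\mathcal L_2$, the correction to constant weights is of the order of the temperature (Corollary 1).
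- **(R2)** Constant weights have this property in all potential games if and only if the indices of the schemes used lie in one of the sets
$$\{1,3,4\},\qquad\{1,4,5\},\qquad\{2,5\},\qquad\{3,5\}\tag{1}$$
(Theorem 2). Players with two actions may use any constant weights.
- **(R3)** In regular games, constant mixtures of $\mathcal L_1,\dots,\mathcal L_4$ that include $\mathcal L_2$ converge globally and almost surely to a single point at small, proportional temperatures (Theorem 3).

Thus the local conclusion of [17, Theorem 14.4] becomes global for generic games with the algorithm unchanged. After a small correction of the weights, it becomes global for all potential games and all temperatures.

### 1.3 Organization of the Paper

Section 2 describes the game and Section 3 the learning schemes. Section 4 contains the main results. Section 5 gives a security application, and Section 6 concludes. The Appendix states the standard results that we use, and Table 1 collects the notation. We drop the player index when discussing one player. The symbols $C$ and $c_0$ denote positive constants that may change from line to line.

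**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $x_i\in\mathcal X_i$ | Mixed strategy of player $i$, who has $m_i\ge2$ actions |
| $u_i(x)$, $\hat u_{i,t}$ | Vectors of expected and estimated payoffs |
| $\sigma(v)$ | The vector $(e^{v_a}/\sum_b e^{v_b})_a$ |
| $\sigma^x(v)$ | The vector $(x_ae^{v_a}/\sum_b x_be^{v_b})_a$ |
| $J(x)$ | The matrix $\operatorname{diag}(x)-xx^{\mathsf T}$ |
| $\mathrm{BR}(v)$ | Mixed strategies supported on $\arg\max_a v_a$ |
| $o$, $e_a$ | Uniform strategy, pure strategy $a$ |
| $\Omega$ | Set of limit points of $(x_t)$ |

## 2 N-Person Game

At each time $t$, a state $s_t$ and a mode vector $B_t\in\{0,1\}^N$ are drawn from a fixed law, independently of the past. Player $i$ is active when $B_{i,t}=1$, which has probability $p_i>0$. The players draw actions $a_{i,t}\sim x_{i,t}$ independently, and the action of a sleeping player has no effect. An active player observes only her bounded payoff $U_{i,t}=U_i(s_t,B_t,a_t)$.

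Let $u_i(x)$ list the expected payoffs of player $i$'s actions against $x_{-i}$, conditional on her being active. The Nash equilibria of $u$ are the state-independent equilibria of [17]. The *regret* of player $i$ at $x$ is $r_i(x)=\max_a u_i(x)_a-x_i\cdot u_i(x)$.

**Definition 1.** The game is a *potential game* if there are a multilinear function $\Phi$ and constants $w_i>0$ such that $u_i(x)-w_i\nabla_i\Phi(x)$ is a multiple of $(1,\dots,1)$ for all $i$ and $x$. It is *regular* if, at every equilibrium, each unused action is strictly inferior and the Hessian of $\Phi$ along the face containing the equilibrium is nonsingular.

Almost all potential games are regular, and a regular game has finitely many equilibria [14].

## 3 Learning in Potential Games

### 3.1 Learning Procedures

An active player updates the estimate for the action she played:
$$\hat u_{t+1}(a)=\hat u_t(a)+\nu_t\mathbf 1_{\{a_t=a\}}\big(U_t-\hat u_t(a)\big).$$
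She also draws a scheme $l$, with probability proportional to a weight $\omega_l(x_t)\ge0$, and uses it to update her strategy. The weights are continuous functions of her own strategy and have positive sum.

We assume that each player is either *exploring*, meaning $\omega_2+\omega_5>0$ everywhere, or *imitative*, meaning $\omega_2=\omega_5=0$. The learning rates $\lambda_t,\nu_t\in(0,1]$ are deterministic, common to the players, and satisfy
$$\sum_t\lambda_t=\infty,\qquad\sum_t\nu_t^2<\infty,\qquad\lambda_t/\nu_t\to0 .$$

### 3.2 Learning Schemes

Each player has a temperature $\epsilon>0$, an exploration rate $\delta\in(0,1)$, and a reference level $\Gamma\le\inf U$ with $K=\sup(U-\Gamma)>0$. The schemes are:

- $\mathcal L_1$ (Bush-Mosteller): $x_{t+1}=x_t+\lambda_t\frac{U_t-\Gamma}{K}(e_{a_t}-x_t)$.
- $\mathcal L_2$ (Boltzmann-Gibbs): $x_{t+1}=x_t+\lambda_t(\sigma(\hat u_t/\epsilon)-x_t)$.
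- $\mathcal L_3$ (imitative Boltzmann-Gibbs): $x_{t+1}=x_t+\lambda_t(\sigma^{x_t}(\hat u_t/\epsilon)-x_t)$.
- $\mathcal L_4$ (weighted imitation): $x_{t+1}=\sigma^{x_t}(\hat u_t\log(1+\lambda_t))$.
- $\mathcal L_5$ (weakened fictitious play): $x_{t+1}=x_t+\lambda_t((1-\delta)b_t+\delta o-x_t)$, with $b_t\in\mathrm{BR}(\hat u_t)$.

These are the schemes of [17]. We have inserted the step size in $\mathcal L_5$, which its mean dynamics require. The condition on $\Gamma$ keeps $\mathcal L_1$ in the simplex.

## 4 Main Results

### 4.1 Stochastic approximation of the hybrid scheme

For one player, set
$$\theta=\epsilon\Big(\frac{\omega_1}K+\omega_4\Big),\quad\beta=\omega_2,\quad\gamma=\omega_3,\quad\zeta=\omega_5,\quad c=\frac{\zeta\delta}m,\quad n=\zeta(1-\delta),$$
and define the set-valued map
$$F(x,v)=\theta J(x)v+\beta(\sigma(v)-x)+\gamma(\sigma^x(v)-x)+n\,\mathrm{BR}(v)+\zeta(\delta o-x).$$
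The hybrid dynamics are
$$\dot x\in G(x),\qquad G_i(x)=g_i(x_i)\,F_i\big(x_i,v_i(x)\big),\tag{2}$$
where $v_i=u_i/\epsilon_i$ and $g_i=p_i/\sum_l\omega_{i,l}$. A *rest point* is a point with $0\in G(x)$.

Let $\bar x$ be the piecewise linear path that takes the value $x_t$ at time $\sum_{j<t}\lambda_j$. The first lemma is a version of [17, Theorem 14.1] that allows variable weights and vanishing action probabilities.

**Lemma 1.** *Almost surely, $\Omega$ is compact and connected, and every sequence of shifts $\bar x(T_k+\cdot)$ with $T_k\to\infty$ has a subsequence converging locally uniformly to a solution of (2) that is defined on $\mathbb R$ and lies in $\Omega$.*

*Proof.* Suppose that $y_{t+1}\le(1-\alpha_t)y_t+\xi_t$ with $0\le\alpha_t\le1$. Summation by parts gives
$$y_t\le y_{t'}^+\exp\Big(-\sum_{j=t'}^{t-1}\alpha_j\Big)+2\max_{t'\le k<t}\Big|\sum_{j=t'}^k\xi_j\Big|.\tag{3}$$

The estimates are bounded, so $|x_{t+1}-x_t|\le C\lambda_t$ and $\Omega$ is connected. The noise terms of both recursions are bounded martingale differences. Their series, weighted by $\lambda_t$ and $\nu_t$ respectively, converge almost surely.

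For an exploring player, the mean increment of $x_t(a)$ is at least $\lambda_t(c_0-Cx_t(a))-O(\lambda_t^2)$. Applying (3) to $c_0/C-x_t(a)$ gives $\liminf x_t(a)>0$.

For any player, the error $\Delta_t=\hat u_{i,t}(a)-u_i(x_t)_a$ satisfies
$$\Delta_{t+1}=(1-p_i\nu_tx_{i,t}(a))\Delta_t+\nu_tM_{t+1}+O(\lambda_t),$$
where $M_{t+1}$ is the noise. Apply (3) to $\pm\Delta$ on a window ending at $t$ over which the $\nu_j$ sum to between $T$ and $T+1$. The $\lambda_j$ sum to $o(1)$ there, so
$$|\Delta_t|\le Ce^{-p_iTx_{i,t}(a)}+o(1).$$
Since $T$ is arbitrary, $x_{i,t}(a)\Delta_t\to0$. For exploring players it follows that $\Delta_t\to0$.

The mean increments of $\mathcal L_1$ and $\mathcal L_4$ are $\lambda_tJ(x_t)u/K$ and $\lambda_tJ(x_t)\hat u_t+O(\lambda_t^2)$. For an imitative player, replacing $\hat u$ by $u$ changes the drift by at most $C\sum_ax_a|\hat u_a-u_a|$. Since $F$ has a closed graph, the pair consisting of $x_t$ and its drift approaches the graph of $G$. The claim follows from (A1). ∎

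We work from now on with sample paths for which Lemma 1 holds.

**Lemma 2.** *Let $V$ be $C^1$ near $\Omega$, and let*
$$\Lambda=\{x\in\Omega:\nabla V(x)\cdot z\le0\text{ for some }z\in G(x)\}.$$
*Then $\Lambda$ contains every maximizer and every minimizer of $V$ on $\Omega$, and $V(\Lambda)=V(\Omega)$.*

*Proof.* By upper semicontinuity of $G$, the function $V$ increases strictly along a solution while it passes a point of $\Omega\setminus\Lambda$. Every point of $\Omega$ lies on a complete solution in $\Omega$, which proves the first claim.

Now let $\min_\Omega V<y'<y<\max_\Omega V$. Infinitely often, $V(\bar x)$ travels from $y$ to $y'$ without exceeding $y$. As $\bar x$ is Lipschitz, the durations of these passages are bounded below. Lemma 1 gives a solution in $\Omega$ that starts at level $y$ and does not exceed it for a positive time. Its initial point lies in $\Lambda$. ∎

### 4.2 Lyapunov functions for hybrid rules

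For fixed $x$, the map $F(x,\cdot)$ is the subdifferential of the convex function
$$\mathcal H(x,v)=\frac\theta2\operatorname{Var}_x(v)+\beta\log\sum_ae^{v_a}+\gamma\log\sum_ax_ae^{v_a}+n\max_av_a+c\sum_av_a-(\beta+\gamma+\zeta)\,x\cdot v .$$
A minimizer of $\mathcal H(x,\cdot)$ is a payoff vector that holds the player at $x$. Convergence depends on whether these vectors form a gradient field.

**Definition 2.** A player's rule is *conservative* if there are a number $\ell\in[0,1/m)$, a set $Y$ equal to $\{\min_ax_a>\ell\}$ or $\{\min_ax_a\ge\ell\}$, and a function $h$ that is $C^1$ near $Y$, such that:

- **(P1)** $0\in F(x,\nabla h(x))$ for all $x\in Y$.
- **(P2)** If $x\notin Y$ and $a$ minimizes $x_a$, then $z_a>0$ for all $v$ and all $z\in F(x,v)$.

Gradients on the simplex are understood modulo constant vectors.

We now construct the balanced weights. Keep $\omega_1,\omega_4,\omega_5$ constant. Choose constants $\kappa,\tau\ge0$ and $\rho>\zeta$ with $\kappa+\zeta>0$ and $\theta+\kappa+\tau>0$. Put
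$$D(s)=\rho-\theta s-\tau e^s,\qquad f(s)=\frac{c+\kappa e^s}{D(s)}\quad\text{on } I=\{s:D(s)>0\}.$$
Then $f'>0$, and $f$ maps $I$ onto $(\ell,\infty)$, where $\ell=0$ if $\theta>0$ and $\ell=c/\rho$ if $\theta=0$. Let $\phi=f^{-1}$, extended by $-\infty$ on $[0,\ell]$.

If $n=0$, put $M(x)=+\infty$. If $n>0$, let $M(x)\in I$ solve
$$D(M)\sum_a[x_a-f(M)]_+=n.$$
The left side is continuous, strictly decreasing while positive, and eventually zero. Its limit at $-\infty$ is at least $\rho-mc>n$. Hence $M(x)$ exists, is unique, and is continuous in $x$.

**Definition 3.** With $\psi_a(x)=\min\{\phi(x_a),M(x)\}$, the *balanced weights* are
$$\omega_2(x)=\kappa\sum_ae^{\psi_a(x)},\qquad\omega_3(x)=\tau\sum_ax_ae^{\psi_a(x)}.$$

These weights are continuous on the whole simplex. They are positive when $\kappa$, respectively $\tau$, is positive. The construction thus covers every set of schemes except $\{5\}$ and the subsets of $\{1,3,4\}$, for which constant weights will do.

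**Lemma 3.** *A rule with balanced weights is conservative.*

*Proof.* Let $Y=\{\min_ax_a>\ell\}$. If $n>0$, define $b$ by $nb_a=D(M)[x_a-f(M)]_+$, so that $b\in\mathrm{BR}(\psi)$. If $n=0$, take any $b\in\mathrm{BR}(\psi)$. By construction,
$$x_aD(\psi_a)=c+\kappa e^{\psi_a}+nb_a\qquad\text{whenever }x_a>\ell.\tag{4}$$

Let $x\in Y$. We have $\beta\sigma(\psi)_a=\kappa e^{\psi_a}$ and $\gamma\sigma^x(\psi)_a=\tau x_ae^{\psi_a}$. By (4), the element of $F(x,\psi)$ determined by $b$ equals
$$(\rho-\theta\,x\cdot\psi-\beta-\gamma-\zeta)\,x.$$
Its coordinates sum to zero, so it vanishes.

To see that $\psi$ is a gradient, consider the convex function
$$P(s)=\sum_a\int^{s_a}f+\int^{\max_as_a}\frac nD\qquad(s\in I^m).$$
Equation (4) says that $x\in\partial P(\psi(x))$. Hence $\psi(x)$ is a subgradient at $x$ of the conjugate $h=P^*$. Since $\psi$ is continuous on $Y$, the function $h$ is $C^1$ there, with gradient $\psi$. This proves (P1).

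If $\ell=0$, then (P2) concerns a coordinate $x_a=0$, where $z_a\ge\beta\sigma(v)_a+c>0$. If $\theta=0$, summing (4) gives
$$\beta+\gamma+\zeta=\rho+\sum_a[c-\rho x_a]_+.\tag{5}$$
Suppose that $\ell>0$, so $\theta=0$, and let $x_a\le\ell$ be the smallest coordinate. By (5),
$$z_a\ge\beta\sigma(v)_a+\gamma\sigma^x(v)_a+(c-\rho x_a)(1-mx_a).$$
All three terms are nonnegative. The last is positive if $x_a=0$, and one of the first two is positive otherwise. ∎

**Lemma 4.** *A rule with constant weights is conservative if its support lies in one of the sets (1), or if $m=2$.*

*Proof.* For an imitative rule, take $h=0$ and let $Y$ be the whole simplex. For $\mathcal L_5$ alone, take $h=0$ and $Y=\{\min_ax_a\ge\delta/m\}$.

In the remaining cases put $\ell=0$ if $\theta>0$ and $\ell=c/(\beta+\gamma+\zeta)$ otherwise, and let $Y=\{\min_ax_a>\ell\}$. Then (P2) is immediate from the formula for $F$. We check (P1).

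A rule supported in $\{1,4,5\}$ is balanced, with $\kappa=\tau=0$. For $\{2,5\}$ take $(\kappa,\tau,\rho)=(1,0,\beta+\zeta)$, and for $\{3,5\}$ take $(0,1,\gamma+\zeta)$. By (5), the resulting balanced weights equal the given constants on $Y$.

If $m=2$ and $x\in Y$, the monotone map $d\mapsto F(x,(d,0))_1$ is strictly increasing and takes both signs. Its unique zero is continuous in $x$, and we let $h$ be a primitive of it. ∎

### 4.3 Global convergence in potential games

**Theorem 1.** *Consider an $N$-player potential game in which each player has balanced weights, or constant weights supported in one of the sets (1), or two actions and arbitrary constant weights. The following hold for all temperatures and all initial conditions.*

*(a) Almost surely, $\Omega$ is a connected set of rest points of (2).*

*(b) At a rest point, an exploring player has regret at most $\max\{\epsilon_i\log m_i,\ \delta_i\operatorname{osc}u_i\}$, where $\operatorname{osc}$ denotes maximum minus minimum. The second term is absent if she does not use $\mathcal L_5$. An imitative player is indifferent among the actions she uses.*

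*(c) Suppose also that every player uses $\mathcal L_2$, that none uses $\mathcal L_5$, and that $\lambda_t\asymp1/t$ and $\nu_t\asymp t^{-b}$ with $\frac12<b<1$. Then $x_t$ converges almost surely to a single rest point.*

*Proof.* (a) All rules are conservative by Lemmas 3 and 4. Minimize $x_i(a)$ over $x\in\Omega$ and all actions $a$. By Lemma 2 and (P2), the minimizer has $x_i\in Y_i$. Hence $\Omega\subset\prod_iY_i$. By (P2), the set $\mathcal E$ of rest points also lies in this product. Define
$$V(x)=\Phi(x)-\sum_i\frac{\epsilon_i}{w_i}h_i(x_i),\qquad\psi_i=\nabla h_i .$$
For $z_i\in F_i(x_i,v_i)$, convexity and (P1) give
$$\nabla V\cdot(g_iz_i)_i=\sum_i\frac{\epsilon_ig_i}{w_i}\,z_i\cdot(v_i-\psi_i)\ge\sum_i\frac{\epsilon_ig_i}{w_i}\big[\mathcal H_i(x_i,v_i)-\mathcal H_i(x_i,\psi_i)\big]\ge0 .$$
If the left side is zero, each $v_i$ minimizes $\mathcal H_i(x_i,\cdot)$, so $x\in\mathcal E$. Thus $\Lambda\subset\mathcal E$ in Lemma 2.

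We claim that $V(\mathcal E)$ is finite. At a rest point, $v_i-\psi_i$ is constant on the actions with $x_i(a)>\ell_i$. For $\mathcal L_5$ alone, this holds because those actions are best responses and $\psi_i=0$. Otherwise $\theta+\beta+\gamma>0$, and $\mathcal H$ can be constant on the segment between two minimizers only if their difference is constant on the support of $x_i$.

The set $\mathcal E$ is defined by polynomials and exponentials. By (A2), it is a finite union of connected $C^1$ manifolds, on each of which every coordinate $x_i(a)$ equals $\ell_i$ either everywhere or nowhere. The derivative of $V$ along each manifold vanishes, which proves the claim.

By Lemma 2, the interval $V(\Omega)$ is finite, so it is a single point. Every point of $\Omega$ then maximizes $V$ on $\Omega$, and $\Omega=\Lambda\subset\mathcal E$.

(b) The imitative terms of $F$ have nonnegative inner product with $v$, and $\sigma(v)\cdot v\ge\max_av_a-\log m$. Hence, for $z\in F(x,u/\epsilon)$,
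$$z\cdot u\ge\beta(r-\epsilon\log m)+\zeta(r-\delta\operatorname{osc}u),\tag{6}$$
where $r$ is the player's regret. Take $z=0$. The imitative case was treated in (a).

(c) Near $\Omega$, the maps $G$ and $V$ are analytic. Moreover $F_i=\bar S_i(v_i-\psi_i)$, where $\bar S_i$ is the average of $\nabla_v^2\mathcal H_i$ over the segment from $\psi_i$ to $v_i$. This matrix is uniformly positive definite on the tangent space. Therefore
$$|G|\asymp|\nabla V|,\qquad\nabla V\cdot G\ge c_0|\nabla V|^2.$$

For small $\eta>0$, the noise series still converge after their terms are multiplied by $t^\eta$. Their tails are therefore $O(t^{-\eta})$. Using (3) on windows of length $\lceil t^{b'}\rceil$, with $b<b'<1$, shows that the estimation errors also decay like a power of $t$.

Put $y_k=\bar x(k)$. Since $\sum_{j<t}\lambda_j\asymp\log t$, Gronwall's inequality shows that $y_{k+1}$ is within $O(\varrho^{2k})$ of the time-one image of $y_k$ under (2), for some $\varrho<1$. Along the flow, $|G|$ changes by a bounded factor in unit time. With $\alpha_k=|\nabla V(y_k)|+\varrho^k$, we obtain for large $k$
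$$|y_{k+1}-y_k|\le C\alpha_k,\qquad V(y_{k+1})-V(y_k)\ge c_0|\nabla V(y_k)|^2-C\varrho^{2k}.$$

For large $C'$, the numbers $d_k=V(\Omega)-V(y_k)+C'\varrho^{2k}$ thus satisfy $d_k-d_{k+1}\ge c_0\alpha_k^2$, and they decrease to zero. By (A3), $d_k^\vartheta\le C\alpha_k$ for some $\vartheta\in[\frac12,1)$. Concavity gives
$$d_k^{1-\vartheta}-d_{k+1}^{1-\vartheta}\ge c_0\alpha_k.$$
Hence $\sum_k\alpha_k<\infty$ and $y_k$ converges. Since $G$ vanishes on $\Omega$, the whole path converges. ∎

For the two schemes of [17, Theorem 14.4], the balanced weights have a closed form. Let $W$ be the Lambert function, the inverse of $s\mapsto se^s$ on $[0,\infty)$.

**Corollary 1.** *Let each player choose $\omega_1,\bar\omega_2>0$, put $\theta=\epsilon\omega_1/K$ and $k=\bar\omega_2/\theta$, and mix $\mathcal L_1$ and $\mathcal L_2$ with the weights $\omega_1$ and*
$$\omega_2(x)=\theta\sum_{a:\,x_a>0}x_a\,W\!\Big(\frac{ke^k}{x_a}\Big).$$
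*Then*
$$\bar\omega_2\le\omega_2(x)\le\bar\omega_2+\frac{\epsilon\,\omega_1\log m}K.$$
*With the rates of Theorem 1(c), in every potential game and from every initial condition, $x_t$ converges almost surely to a point at which each player's regret is at most $\epsilon_i\log m_i$.*

*Proof.* Take $\kappa=\rho=\bar\omega_2$ and $\tau=\zeta=0$. Then $f(s)=e^s/(1-s/k)$ and $\phi(y)=k-W(ke^k/y)$. By (4), the balanced weight is $\bar\omega_2-\theta\sum_ax_a\phi(x_a)$, which is the stated formula.

For $0<y\le1$ we have $\phi(y)\le\phi(1)=0$, and so $\phi(y)=\log y+\log(1-\phi(y)/k)\ge\log y$. The bounds follow because entropy is at most $\log m$. Theorem 1 gives the convergence. ∎

### 4.4 Classification of constant weights

The support of a constant rule lies in none of the sets (1) exactly when
$$\beta(\theta+\gamma)>0\quad\text{or}\quad\theta\gamma\zeta>0.\tag{7}$$
In this subsection $m=3$. Let $F^\circ$ be $F$ with $\mathrm{BR}(v)$ replaced by $e_3$. It is analytic, and it agrees with $F$ when $v_1,v_2<v_3$.

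**Lemma 5.** *Suppose that $\beta+\zeta>0$ and $\beta+\gamma>0$.*

*(a) The map $F^\circ(\cdot,v)$ has a unique interior zero $R(v)$, which is analytic in $(v,\theta)$.*

*(b) Let $v_3=0$ and $v_1=v_2\to-\infty$. Then $\partial_1R_1$ and $\partial_1^2R_1$ are eventually positive. Moreover $\partial_2R_1=o(\partial_1R_1)$, and both $\partial_1\partial_2R_1$ and $\partial_2^2R_1$ are $o(\partial_1^2R_1)$.*

*(c) Under (7), the form $\sum_aR_a\,dv_a$ is not closed.*

*Proof.* (a) Put $N_a=c+\beta\sigma(v)_a+n\mathbf 1_{\{a=3\}}>0$ and $E_a=e^{v_a}$. An interior point $x$ is a zero exactly when, for some $\rho$ and $\tau$,
$$x_a=\frac{N_a}{\rho-\theta v_a-\tau E_a},\qquad\sum_ax_a=1,\qquad\tau\sum_ax_aE_a=\gamma .\tag{8}$$
In that case $\rho=\beta+\gamma+\zeta+\theta\,x\cdot v$. Equations (8) say that $(\rho,\tau)$ is a critical point of
$$\rho-\sum_aN_a\log(\rho-\theta v_a-\tau E_a)-\gamma\log\tau .$$
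If $\gamma=0$, we fix $\tau=0$ and omit the last term. This function has a positive definite Hessian and tends to $+\infty$ at the boundary of its domain and at infinity. Its critical point is therefore unique and analytic in the parameters.

(b) In (8), eliminate $x_3=1-x_1-x_2$, $\tau=\gamma/\sum_ax_aE_a$ and $\rho=\tau+N_3/x_3$.

Suppose first that $\theta=0$, so that $\rho=\beta+\gamma+\zeta$. The implicit function theorem at $E_1=E_2=0$ gives $R_1=c/\rho+E_1\Theta(E_1,E_2)$ with $\Theta$ analytic. Here $\Theta(0)=\beta/\rho+c\tau(0)/\rho^2>0$, and the claim follows.

If $\theta>0$, put $y_a=-1/(\theta v_a)$ for $a=1,2$. The implicit function theorem at $y=E=0$ gives
$$R_1=y_1\Big(c+\frac{\beta E_1}{1+E_1+E_2}\Big)\big(1+y_1\Theta(y,E)\big)$$
with $\Theta$ analytic. Note that $\partial_ay_a=\theta y_a^2$ and $\partial_aE_a=E_a$.

- If $c>0$, then $\partial_1R_1\sim c\theta y_1^2$ and $\partial_1^2R_1\sim2c\theta^2y_1^3$. The derivatives involving $v_2$ are $O(y_1^4)$.
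- If $c=0$, both derivatives in $v_1$ are asymptotic to $\beta y_1E_1$. Those involving $v_2$ are $o(y_1E_1)$.

(c) We expand at $v=0$. Rescale the coefficients so that $\beta+\zeta=1$, and put $k=\theta+\gamma>0$ and
$$p=R(0)=\beta o+\zeta((1-\delta)e_3+\delta o).$$
It suffices to show that the restriction of the form to some plane is not closed.

*Case $0<\beta<1$.* Let $T_x(v)_a=x_a((v_a-x\cdot v)^2-\operatorname{Var}_xv)$, which is a gradient in $v$. The equation $F^\circ=0$ reads
$$R=p+\beta(\sigma(v)-o)+kJ(R)v+\tfrac\gamma2T_p(v)+O(|v|^3).$$
The linear part of $R$ is $(kJ(p)+\beta J(o))v$. On the plane $\sum_av_a=0$, its quadratic part is
$$\tfrac\beta2T_o(v)_a+\big(\tfrac\gamma2+k^2\big)T_p(v)_a+\tfrac{k\beta}3\big(v_a(v_a-p\cdot v)-p_a|v|^2\big).$$
The exterior derivative of the form thus has leading term $\frac{k\beta}6\,d(p\cdot v)\wedge d|v|^2$. This is nonzero because $p\ne o$.

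*Case $\beta\in\{0,1\}$.* Work on the plane $p\cdot v=0$, and put
$$\mu_j=\sum_ap_av_a^j,\quad\bar v=R\cdot v,\quad Z_0=\sum_ap_aE_a,\quad Z=\sum_aR_aE_a .$$
Then
$$\frac{R_a}{p_a}=\frac{(E_a/Z_0)^\beta}{1+\gamma+\theta\bar v-\theta v_a-\gamma E_a/Z}.$$
Let $D_0(s)=1-\theta s-\gamma(e^s-1)$ and $Q(s)=e^{\beta s}/D_0(s)$. We have
$$Q=1+A_1s+A_2s^2+\cdots,\qquad Q/D_0=1+(k+A_1)s+A_3s^2+\cdots,$$
where
$$A_1=k+\beta,\qquad A_2=kA_1+\tfrac{\beta+\gamma}2,\qquad A_3=A_2+kA_1+k^2+\tfrac\gamma2 .$$
Up to $O(|v|^4)$,
$$Z_0-1=\tfrac{\mu_2}2+\tfrac{\mu_3}6,\qquad\bar v=A_1\mu_2+A_2\mu_3,\qquad Z-1=\big(A_1+\tfrac12\big)\mu_2+\big(A_2+\tfrac{A_1}2+\tfrac16\big)\mu_3 .$$
Up to $O(|v|^5)$ and terms independent of $a$,
$$\frac{R_a}{p_a}=Q(v_a)-\beta Q(v_a)(Z_0-1)-\frac{Q(v_a)}{D_0(v_a)}\big[\theta\bar v+\gamma E_a(Z-1)\big].$$

Terms independent of $a$ contribute nothing to the form, since $\sum_ap_a\,dv_a=0$. Functions of $v_a$ alone, and the term $\mu_2v_a$, contribute exact forms. What remains through degree four is $-B_1\mu_2v_a^2-B_2\mu_3v_a$, where
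$$B_1=\tfrac\beta2A_2+\theta A_1A_3+\gamma\big(A_1+\tfrac12\big)\big(A_3+k+A_1+\tfrac12\big),$$
$$B_2=\tfrac\beta6A_1+\theta A_2(k+A_1)+\gamma\big(A_2+\tfrac{A_1}2+\tfrac16\big)(k+A_1+1).$$
The exterior derivative therefore has leading term $-\frac16(2B_1-3B_2)\,d\mu_2\wedge d\mu_3$. Substituting $\theta=k-\gamma$ gives
$$2B_1-3B_2=\begin{cases}\theta\gamma/2,&\beta=0,\\ k^3+\gamma(3k-\gamma)/2,&\beta=1.\end{cases}$$
Both values are positive under (7). By the Vandermonde determinant, $d\mu_2\wedge d\mu_3\ne0$ on the plane wherever the $v_a$ are distinct. ∎

**Theorem 2.** *Fix constant weights and parameters $\epsilon,\delta,\Gamma$, used by all players.*

*(a) If the support of the weights lies in one of the sets (1), then $x_t$ converges almost surely to the set of rest points in every potential game.*

*(b) Otherwise, there is a nonempty open set of $3\times3$ common-payoff games, with both players always active, in which (2) has a hyperbolic attracting periodic orbit. Start the algorithm on this orbit, with any fixed estimates and with the rates $\lambda_{t_0+t},\nu_{t_0+t}$. The probability that $\Omega$ is the whole orbit tends to one as $t_0\to\infty$.*

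The sets (1) have 14 distinct nonempty subsets, and $\{1,2\}$ is not among them.

*Proof.* Part (a) is contained in Theorem 1. For (b), we first regard $\theta$ as given and return to its dependence on $K$ in Step 4. We use the coordinates $x=(x_1,x_2)$ and $v=(v_1,v_2)$, with $v_3=0$.

*Step 1: a base point.* Choose $v^0$ with $v^0_1=v^0_2$ sufficiently negative, and let $p^0=R(v^0)$. Write vectors as $(s+d,s-d)$. The map $R$ commutes with the exchange of actions 1 and 2. By Lemma 5(b), in the coordinates $(s,d)$ the matrix $DR(v^0)$ is positive diagonal, and $D^2R(v^0)$ has the form
$$(a_1s^2+a_2d^2,\ 2a_3sd),\qquad a_1,a_2,a_3>0.\tag{9}$$
The matrix $S=\partial_vF(p^0,v^0)$ is also positive diagonal in these coordinates. Let $\psi$ be the local inverse of $R$. Then
$$q(z):=-\tfrac12S\,D^2\psi(p^0)[z,z]=\tfrac12S\,DR^{-1}D^2R\,[DR^{-1}z,DR^{-1}z]$$
again has the form (9). We now let $a_1,a_2,a_3$ denote the coefficients of $q$.

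*Step 2: a planar cycle.* In the coordinates $X=s$ and $Y=s+d\sqrt{a_2/a_3}$, consider
$$\dot X=\mu X-Y+a_1X^2+a_3(Y-X)^2,\qquad\dot Y=X+\mu Y+a_1X^2+a_3(Y^2-X^2).$$
Its quadratic part is $q$. The coefficient in (A4) equals $-a_1(a_1+a_3)/4<0$. Fix a small $\mu>0$ for which this system has a hyperbolic attracting cycle, and write the system as $\dot z=Az+q(z)$. Since $A$ has nonreal eigenvalues and $S$ is positive definite, $S^{-1}A$ is not symmetric.

*Step 3: the game.* By Lemma 5(c) and analyticity, there are points $p\to p^0$ at which $D\psi(p)$ is not symmetric. Antisymmetric $2\times2$ matrices form a line, and $D\psi(p^0)$ is symmetric. So there are nonzero numbers $\eta\to0$ for which
$$B=D\psi(p)+\eta S^{-1}A$$
is symmetric. Exchanging the two coordinates of $p$ reverses the sign of $\eta$, so we may assume $\eta>0$.

Give two players, with strategies $x$ and $y$, the common payoff
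$$\epsilon\big[(\psi(p)-Bp)\cdot(x+y)+x\cdot By\big].$$
After a constant change of time, (2) becomes
$$\dot x=F(x,v(y)),\qquad\dot y=F(y,v(x)),\qquad v(y)=\psi(p)+B(y-p).$$
Near $(p^0,p^0)$, action 3 is the unique best response, so this system is analytic.

The diagonal $x=y$ is invariant. We can write $F(x,v)=\bar S(x,v)(v-\psi(x))$, with $\bar S$ analytic and $\bar S(p^0,v^0)=S$. On the diagonal, the substitution $x=p+\eta z$ gives
$$\dot z=\eta\big(Az+q(z)+o(1)\big),$$
where the error is small in $C^1$ on bounded sets. The cycle of Step 2 therefore persists for $p$ near $p^0$.

Along this cycle, the linearized equation for $x-y$ has matrix $\partial_xF-(\partial_vF)B$. This converges uniformly to $-2S\,D\psi(p^0)$, whose eigenvalues are negative. The cycle is thus hyperbolic and attracting in the full system.

*Step 4: normalization.* If $\omega_1>0$, then $\theta=\epsilon\omega_4+\epsilon\omega_1/K$ depends on the game. Parts (a) and (b) of Lemma 5 hold at $\theta=\epsilon\omega_4$, and the sign conditions of Step 1 are open. One point $v^0$ therefore serves for all large $K$, and the games of Step 3 can be chosen with payoffs bounded independently of $K$.

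Choose $K$ larger than their payoff range, and add a constant to make the largest payoff $\Gamma+K$. This gives an admissible game with the intended $\theta$. If $\omega_1=0$, any sufficiently large constant may be added. By hyperbolicity, the cycle persists in all nearby common-payoff games.

*Step 5: the algorithm.* By Doob's inequality, outside an event of probability $o(1)$ as $t_0\to\infty$, all partial sums of the noise series in Lemma 1 are $o(1)$. Both players explore, so (3) then bounds every $x_t(a)$ below, uniformly in $t$ and $t_0$. It next shows that the estimation errors are uniformly $o(1)$ after an initial period over which the strategy steps sum to $o(1)$.

Gronwall's inequality, applied on successive intervals of a fixed large length, now keeps the path forever in any prescribed neighborhood of the attracting cycle. If this neighborhood is small, its only nonempty compact invariant subset is the cycle. Lemma 1 identifies $\Omega$ with it. ∎

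### 4.5 Regular games at small temperatures

The games in Theorem 2(b) depend on $\epsilon$. For a fixed regular game, no correction of the weights is needed once the temperatures are small.

**Theorem 3.** *Fix a regular $N$-player potential game and constant weights with $\omega_{i,2}>0=\omega_{i,5}$ for all $i$. Let $\epsilon_i=\epsilon\bar\epsilon_i$ with fixed $\bar\epsilon_i>0$. There are $\epsilon_0,C>0$ such that, for $\epsilon<\epsilon_0$ and every initial condition, $x_t$ converges almost surely to a rest point within distance $C\epsilon$ of a Nash equilibrium.*

*Proof.* All constants below are independent of $\epsilon$ and of the sample path. The field $G$ is smooth and bounded uniformly in $\epsilon$.

*Step 1: localization.* Let $r=\sum_ir_i$. By (6), $\nabla\Phi\cdot G\ge c_0r-C\epsilon$. Lemma 2 gives $\Phi(\Omega)=\Phi(\Lambda)$, with $r\le C\epsilon$ on $\Lambda$.

Suppose that $x\in\Omega$ and that $r(x)$ exceeds a large multiple of $\epsilon$. Along the trajectory of $x$, the regret stays above $r(x)/2$ for a time $c_0r(x)$, so $\Phi$ gains at least $c_0r(x)^2$. Hence
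$$\max_\Omega r\le C\big(\epsilon+\sqrt{\operatorname{osc}_\Omega\Phi}\,\big).\tag{10}$$
As $\epsilon\to0$, the interval $\Phi(\Omega)$ lies within $o(1)$ of the finite set of equilibrium values, so its length is $o(1)$. By (10) and connectedness, $\Omega$ lies within $o(1)$ of a single equilibrium $x^*$.

An action $a$ unused at $x^*$ is strictly inferior nearby, so its coordinate satisfies $\dot x_a\le Ce^{-c_0/\epsilon}-c_0x_a$. Applying this at a maximizer of $x_a$ on $\Omega$ gives $x_a\le Ce^{-c_0/\epsilon}$ on $\Omega$.

Let $T$ be the tangent space to the face of $x^*$, and let $H$ be the Hessian of $\Phi$ at $x^*$ on $T$. The projection of $\nabla\Phi$ on $T$ is $O(r)$, and $H$ is nonsingular. So, on $\Omega$,
$$|x-x^*|\le C(r+e^{-c_0/\epsilon}),\qquad|\Phi(x)-\Phi(x^*)|\le C(|x-x^*|^2+e^{-c_0/\epsilon}).$$
Using these bounds on $\Lambda$ gives $\operatorname{osc}_\Omega\Phi=O(\epsilon^2)$. Then (10) yields $|x-x^*|\le C\epsilon$ throughout $\Omega$.

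*Step 2: a second Lyapunov function.* On $\Omega$, the probabilities $\sigma(v_i)_a$ are now bounded below for the actions used at $x^*$. The matrix
$$\partial_vF_i=\theta J(x_i)+\beta J(\sigma(v_i))+\gamma J(\sigma^{x_i}(v_i))$$
is therefore bounded and uniformly positive definite along the face. Its rows and columns for unused actions are exponentially small. The matrix $\partial_xF_i$ is bounded. Up to exponentially small terms, its row for an unused action has only a diagonal entry, and that entry is at most $-\beta$.

For a tangent vector $\xi$, let $\xi'$ be its projection on $T$ and let $\chi$ list its unused coordinates. On $\Omega$, the variational equation $\dot\xi=DG\,\xi$ takes the form
$$\dot\xi'=\epsilon^{-1}S(x)H\xi'+O\big(|\xi'|+\epsilon^{-1}|\chi|\big),\qquad\dot\chi=-D(x)\chi+O(e^{-c_0/\epsilon}|\xi|).$$
Here $S(x)$ is symmetric, $D(x)$ is diagonal, and both are uniformly positive definite. For the quadratic form $Q(\xi)=\xi'\cdot H\xi'-\epsilon^{-2}|\chi|^2$ and small $\epsilon$,
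$$\dot Q\ge\Big(\frac{c_0}\epsilon-C\Big)|\xi'|^2-\frac C\epsilon|\xi'||\chi|+\frac{c_0}{\epsilon^2}|\chi|^2\ge|\xi|^2.\tag{11}$$

The vector $\xi=G(x)$ solves the variational equation. By (11) and Lemma 2, the extrema of $Q(G(x))$ on $\Omega$ occur at rest points, where this function is zero. It thus vanishes on $\Omega$, and Lemma 2 shows that every point of $\Omega$ is a rest point.

Inequality (11) also shows that $DG$ is nonsingular on $\Omega$. These rest points are isolated, so the connected set $\Omega$ is a single point. ∎

## 5 Security Application

Suppose that $N$ intermittently active administrators each choose one segment of a network to monitor. The random state specifies where an intrusion occurs and which sensors respond to it. Each active administrator receives a common reward for detection and pays a private cost $k_i(a_i)$. This is a potential game, with $w_i=1/p_i$ and
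$$\Phi(a)=\mathbb E[\text{reward}\mid a]-\sum_ip_ik_i(a_i).$$

With the weights and rates of Corollary 1, the monitoring policies converge almost surely to a profile at which administrator $i$ has regret at most $\epsilon_i\log m_i$. Computing the weights requires no knowledge of the intrusion law, the activity probabilities or the other administrators. The conclusion also covers networks with interchangeable segments, whose games need not be regular.

## 6 Conclusions and Future Works

Each of the five schemes converges to its rest points in potential games, but most constant mixtures of them can cycle. We have listed exactly the mixtures that cannot, and we have given weights that restore global convergence for the others.

Two questions remain open here. The first is whether the constant mixture of $\mathcal L_1$ and $\mathcal L_2$ converges globally at small temperatures in every *non-regular* potential game in which some player has three or more actions. The second is whether Theorem 1 extends to payoffs and strategies learned on the same time scale.

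## Appendix: Standard Results

**(A1) Stochastic approximation** [3, Proposition 1.3 and Theorems 4.1–4.2]. Let $G$ have a closed graph and nonempty, convex, uniformly bounded values on a compact convex set. Suppose that the sequence $x_{t+1}=x_t+\lambda_tz_t+\xi_t$ stays in this set, where $\lambda_t\to0$, $\sum\lambda_t=\infty$, the series $\sum\xi_t$ converges, and $(x_t,z_t)$ approaches the graph of $G$. Then every sequence of shifts of the interpolated path by times tending to infinity has a subsequence converging locally uniformly to a complete solution of $\dot x\in G(x)$.

**(A2) Cell decomposition** [4, 16]. A set definable in the real field with exponentiation is a finite union of connected $C^1$ manifolds. The decomposition can be chosen compatible with any finitely many definable sets.

**(A3) Łojasiewicz inequality** [5]. If $V$ is analytic near a compact set on which it equals $V^*$, then $|V-V^*|^\vartheta\le C|\nabla V|$ near that set, for some $\vartheta\in[\frac12,1)$.

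**(A4) Hopf bifurcation** [6, Section 3.4]. Let $f$ and $g$ be quadratic forms. If
$$\tfrac1{16}\big[f_{XY}(f_{XX}+f_{YY})-g_{XY}(g_{XX}+g_{YY})-f_{XX}g_{XX}+f_{YY}g_{YY}\big]<0,$$
then $\dot X=\mu X-Y+f$, $\dot Y=X+\mu Y+g$ has a hyperbolic attracting periodic orbit for all small $\mu>0$.
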